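# Error asymptotics and the number of contours in the Fu–Wang sampling procedure

Claude

*Autonomous unpublished manuscript*

The sampling procedure of Fu and Wang sorts $n$ independent base points by their density values, pools them into $k$ contours of equal size, and resamples with one weight per contour. We show that it is consistent for every density as $k\to\infty$, whatever the size of the contours. For a nonconstant Lipschitz density on a box, its conditional probabilities satisfy the root-$n$ central limit theorem for every Borel set if and only if $k$ is at least of order $\sqrt n$. For a nonconstant real analytic density on a box, we find the total variation error of one draw, with exact leading constants, for every rate at which $k\to\infty$. This error has order $1/k$ up to $k\asymp\sqrt n$ and a smaller order beyond that point, because the contour boundaries are random.

**Key words:** Direct Monte Carlo sampling, contourization, importance resampling, total variation, central limit theorem.

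## 1 Introduction

Fu and Wang (2002) introduced a direct method for sampling from a density known up to a constant. Wang and Fu (2007) made it adaptive and applied it to Bayesian mixtures, and Wang and Lee (2014) developed a further version. The user must choose the number $n$ of base points and the number $k$ of contours. Theorem 1 of Wang and Fu (2007) gives consistency for a continuous density with compact support and null level sets. Its proof lets $n\to\infty$ before $k\to\infty$, so it gives no rate and no rule for choosing $k$.

Much more is known when $k=n$. The method is then the sampling/importance resampling (SIR) algorithm of Rubin (1987). Consistency and asymptotic normality follow from Geweke (1989), and the bias of order $1/n$ is treated by Skare, Bølviken and Holden (2003) and Agapiou et al. (2017). Recently, Xiong (2025) obtained rates for quasi-Monte Carlo base points, and Shin, Pang and Jun (2026) compared SIR with another selection rule in total variation. These results concern weights that are not pooled.

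The closest result on pooling that we know comes from causal inference. Wang and Zhou (2016) show, under regularity conditions, that subclassification at $k$ quantiles of a propensity score is root-$n$ consistent if $k/\sqrt n\to\infty$. This is a sufficient condition for a different estimator. Variation bounds over blocks of ordered data also appear in sliced inverse regression (Hsing and Carroll 1992).

In this paper we determine the cost of pooling. We first remove the regularity assumptions from the consistency theorem. Our main result is an asymptotic formula for the total variation error, under conditions satisfied by all nonconstant analytic densities on a box. It reveals a cancellation that cannot be seen when $n\to\infty$ first. We also give a necessary and sufficient condition for the central limit theorem, for a class containing all nonconstant Lipschitz densities on a box. To our knowledge these two results are new. The Fourier treatment of rounding errors that we use is classical (see Janson 2006).

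Section 2 gives the conditions, Section 3 the procedure and the results, and Section 4 the application to densities on a box. Section 5 concludes, and the proofs are in the Appendix.

## 2 The Density and Its Rearrangement

Let $\nu$ be a probability measure on a Borel set $S\subset\mathbb R^d$. In the original procedure, $S$ is a compact cover of the support and $\nu$ is uniform. The target is $F(A)=\int_Af\,d\nu$, where $f\ge0$. Rescaling $f$ does not affect the procedure, so we take $\int f\,d\nu=1$.

The error is governed by the decreasing rearrangement
$$q(u)=\inf\{y\ge0:\nu(f>y)\le u\},\qquad 0<u<1,$$
which we extend to $0$ and $1$ by its limits. For bounded $f$, put
$$R=q(0)-q(1),\qquad \beta(u)=q(u)\Big\{\int f^2d\nu-q(u)\Big\},\qquad B=\tfrac12\|\beta\|_1,$$
and
$$\omega(t)=q(0)-q(t)+q(1-t)-q(1),\qquad 0\le t\le\tfrac12 .$$
Here $\|\cdot\|_1$ is the norm of $L^1(0,1)$. We write $V(\phi)$ for the total variation of a function $\phi$ on $(0,1)$, and $C$ for constants depending only on $f$.

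**Condition 1** The function $q$ is finite, nonconstant and absolutely continuous on $[0,1]$. We then write $\lambda=-q'\ge0$.

**Condition 2** For some version of $\lambda$, some $a,t_0>0$ and all $0<\epsilon<t<t_0$,
$$V(\lambda1_{[\epsilon,1-\epsilon]})\le C\{1+\omega(\epsilon)/\epsilon\},\qquad \omega(\epsilon)\le C(\epsilon/t)^a\omega(t).$$

Condition 1 implies $B>0$. Both conditions allow $\lambda$ to be unbounded near the endpoints, as happens at a smooth nondegenerate mode when $d\ge3$.

## 3 The Sampling Procedure and Its Error

Let $x_1,x_2,\dots$ be independent with law $\nu$, and let $n=kl$ for positive integers $k,l$.

1. Discretization: Sort $x_1,\dots,x_n$ by decreasing value of $f$, breaking ties at random. Call the ordered list $S_n(f)$.

2. Contourization: Cut the list into $k$ consecutive contours of $l$ points. Let $w_j$ be the mean of $f$ over the contour containing $x_j$.

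3. Sampling: Choose a contour with probability proportional to its mean, and choose $X$ uniformly from it.

With $Z=n^{-1}\sum_jf(x_j)$, this gives
$$Q_{n,k}(A):=P(X\in A\mid S_n(f))=\frac1{nZ}\sum_{j=1}^nw_j1_A(x_j).$$
If $Z=0$, we choose a base point uniformly. The total variation error of a draw is
$$\Delta_{n,k}=\sup_A|P(X\in A)-F(A)|.$$
Limits are taken along arbitrary sequences of pairs $(k,l)$ with $k\to\infty$. In particular, $l$ may stay bounded.

**Theorem 1** *(a) For every density $f$ and every Borel set $A$,*
$$\sup_{l\ge1}|Q_{kl,k}(A)-F(A)|\xrightarrow{a.s.}0\qquad\text{as }k\to\infty.$$
*(b) If $f$ is bounded, then for all $k$ and $l$,*
$$\Delta_{n,k}\le\frac R{4k}+\frac Bn+\frac C{k\sqrt n},\qquad \sup_A\operatorname{Var}Q_{n,k}(A)\le\frac Cn .$$

Part (a) contains the theorem of Wang and Fu (2007). Example 2 below shows that the constant $1/4$ in (b) cannot be lowered. That bound reaches the SIR order $1/n$ only when $k$ is proportional to $n$. For regular densities the true error is smaller. Define
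$$\Psi(v)=\sum_{p=1,3,5,\dots}\frac{e^{-2\pi^2p^2v}}{\pi^2p^2},\qquad v\ge0 .$$
This function decreases from $\Psi(0)=1/8$ and satisfies
$$\pi^{-2}e^{-2\pi^2v}\le\Psi(v)\le\tfrac18e^{-2\pi^2v}.\tag{3.1}$$

**Theorem 2** *Suppose that Condition 1 holds, and that either $k=O(\sqrt n)$ or Condition 2 holds. Then, as $k\to\infty$,*
$$\Delta_{n,k}\sim\frac Bn+\frac1k\int_0^1\Psi\Big(\frac{k^2u(1-u)}n\Big)\lambda(u)\,du.\tag{3.2}$$
*In particular, $\Delta_{n,k}\sim R/(8k)$ if $k=o(\sqrt n)$.*

The first term is the familiar bias of SIR, and the second is due to pooling. Averaging lowers the weights at the top of each contour and raises those at the bottom, which produces a sawtooth error. The rank of a point at quantile $u$ fluctuates by about $k\sqrt{u(1-u)/n}$ contours. When this number is large, the sawtooth averages out. Thus for $k\gg\sqrt n$ it survives only near the extreme values of $f$.

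**Corollary 1** *Suppose that Conditions 1 and 2 hold and that $\omega(t)\sim ct^\alpha$ as $t\to0$, with $c,\alpha>0$. If $k/\sqrt n\to\infty$, then*
$$\Delta_{n,k}\sim\frac Bn+c\gamma_\alpha\frac{n^\alpha}{k^{1+2\alpha}},\qquad \gamma_\alpha=\frac{\Gamma(1+\alpha)}{\pi^2(2\pi^2)^\alpha}\sum_{p\text{ odd}}p^{-2-2\alpha}.$$
*Put $k^*=n^{(1+\alpha)/(1+2\alpha)}$. For any sequence with $k\to\infty$, we have $\Delta_{n,k}=O(1/n)$ if and only if $\liminf k/k^*>0$, and $\Delta_{n,k}\sim B/n$ if and only if $k/k^*\to\infty$.*

The conditional probabilities have a lower threshold.

**Theorem 3** *Suppose that Condition 1 holds and $k\to\infty$. Then, for each Borel set $A$,*
$$E|Q_{n,k}(A)-Q_{n,n}(A)|=o(1/k).\tag{3.3}$$
*Moreover, the following are equivalent:*

*(i) $\liminf k/\sqrt n>0$;*

*(ii) for every Borel set $A$, $\sqrt n\{Q_{n,k}(A)-F(A)\}$ converges in law to $N(0,\sigma_A^2)$, where $\sigma_A^2=\int f^2\{1_A-F(A)\}^2d\nu$;*

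*(iii) for every Borel set $A$, $Q_{n,k}(A)-F(A)=O_P(n^{-1/2})$.*

So $k\asymp\sqrt n$ contours already give the limit law of SIR, with no asymptotic bias and no assumption on the boundary of $A$.

## 4 Densities on a Box

The conditions can be verified without computing $q$.

**Theorem 4** *Let $\nu$ be uniform on a compact box $S\subset\mathbb R^d$, and let $f$ be nonconstant.*

*(a) If $f$ is Lipschitz, then Condition 1 holds and $\omega(t)\le Ct^{1/d}$.*

*(b) If $f$ is real analytic on a neighbourhood of $S$, then Condition 2 also holds. Hence (3.2) holds whenever $k\to\infty$, and $\Delta_{n,k}=O(1/n)$ for $k\ge n^{(d+1)/(d+2)}$.*

**Example 1** Let $d\ge2$ and let $f$ be as in (b). Suppose that its global maximizers $z_i$ are interior and nondegenerate, and that $f$ vanishes to second order or higher on a face of $S$. Taylor's formula gives, as $y\to0$,
$$\nu(f>\max f-y)\sim\kappa y^{d/2},\qquad \kappa=\frac{(2\pi)^{d/2}}{\Gamma(1+d/2)\operatorname{vol}(S)}\sum_i|\det\nabla^2f(z_i)|^{-1/2}.$$
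Also $q(1-t)=O(t^2)$, so $\omega(t)\sim(t/\kappa)^{2/d}$. By Corollary 1, the error has the SIR order $1/n$ exactly when $k$ is at least of order
$$n^{(d+2)/(d+4)}.$$

The first example of Wang and Fu (2007) is of this kind. On the unit square with coordinates $(x,y)$, it is proportional to $a^5b^3(1-a-b)^{37}$, where $a=x(1-y)$ and $b=y(1-x)$. The nondegenerate maximum $(a,b)=(1/9,1/15)$ has two preimages, both interior, at which the Jacobian $1-x-y$ equals $\pm\sqrt{1309}/45\ne0$. The density is also $O(x^5)$. Its threshold is therefore $n^{2/3}$.

**Example 2** Let $\nu(A)=1/2$ and $f=2\cdot1_A$, so that $R=2$ and $B=0$. Let $N$ count the base points in $A$, and let $\theta$ be the fractional part of $N/l$. At most one contour meets both $A$ and its complement, and (A.1) below gives
$$P(X\notin A)=\frac2kE\{\theta(1-\theta)\}+O\Big(\frac1{k\sqrt n}\Big).$$
If $k$ is odd and $k=o(\sqrt n)$, then $\theta\to1/2$ in probability, and the error is asymptotic to $R/(4k)$. If $k/\sqrt n\to\infty$ and $l\to\infty$, then $\theta$ is asymptotically uniform by (B.3), so $P(X\notin A)\sim1/(3k)$. A jump in $q$ can thus prevent the cancellation in Theorem 2.

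## 5 Conclusions and Discussion

The number of contours needed depends on the purpose. Consistency holds as soon as $k\to\infty$. Under Condition 1, root-$n$ accuracy for every Borel set requires order $\sqrt n$. Matching the total variation order of SIR requires more, namely order $n^{(d+2)/(d+4)}$ for the densities of Example 1.

These results concern independent base points, a fixed density and a fixed cover. They do not treat the adaptive updating of the cover or the joint law of many draws. A posterior that is cut off by ordering constraints is covered by Theorem 1(a), and by Theorem 1(b) if it is bounded, but it need not satisfy Condition 1.

## A Proof of Theorem 1

Take independent uniform variables $\xi_j$, independent of the base points, and set
$$U_j=\nu(f>f(x_j))+\xi_j\,\nu(f=f(x_j)).$$
This is the usual randomized probability transform. The $U_j$ are independent and uniform, $f(x_j)=q(U_j)$ almost surely, and sorting the $U_j$ increasingly performs Step 1. Let $J_1,\dots,J_k$ be the disjoint closed intervals spanned by the $U_j$ in the successive contours.

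For a function $\phi$ on $(0,1)$, let $e_j(\phi)$ be the mean of $\phi(U_i)$ over the contour of $x_j$, minus $\phi(U_j)$. These numbers sum to zero within each contour, and $e_j(q)=w_j-f(x_j)$. Define
$$T\phi(u)=E\{e_1(\phi)\mid U_1=u\},\qquad g=kT\iota,\quad\text{where }\iota(u)=u .$$

**Lemma 1** *(a) We have $n^{-1}\sum_j|e_j(\phi)|\le\min\{V(\phi)/(2k),\ 2n^{-1}\sum_j|\phi(U_j)|\}$. Hence $\|kT\phi\|_1\le V(\phi)/2$.*

*(b) If $\phi$ is $K$-Lipschitz, then $E\{e_1(\phi)^2\mid U_1\}\le4K^2/k^2$.*

*(c) If $\phi$ is absolutely continuous, then $\|kT\phi-\phi'g\|_1\le2V(\phi')/k$.*

*Proof.* (a) The mean absolute deviation in a contour is at most half the range, and the ranges sum to at most $V(\phi)$. The second bound is the triangle inequality. The last claim follows by exchangeability.

(b) Wrap $[0,1]$ into a circle. Given $U_1$, the distance to the $(l-1)$th other point in either direction has the Beta$(l-1,n-l+1)$ law, and is zero if $l=1$. Its second moment is $l(l-1)/\{n(n+1)\}\le k^{-2}$. The two distances together bound the length of the $J_i$ containing $U_1$. Now apply Minkowski's inequality.

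(c) Assume $V(\phi')<\infty$ and take $\phi'$ right-continuous. If $U_j\in J_i$, then
$$|e_j(\phi)-\phi'(U_j)e_j(\iota)|\le|J_i|\,|d\phi'|(J_i).$$
By Jensen's inequality and exchangeability,
$$\|kT\phi-\phi'g\|_1\le\int E\Big\{\sum_i|J_i|1_{J_i}(t)\Big\}|d\phi'|(dt).$$
The sum is at most the sum of the two circular distances from $t$ to the $l$th point on either side. Each has mean $l/(n+1)\le1/k$. ∎

To prove Theorem 1(a), write $q=\min(q,y)+(q-y)_+$ for an integer $y$. When $Z>0$, Lemma 1(a) gives
$$\sup_A|Q_{n,k}(A)-Q_{n,n}(A)|\le\frac{\sum_j|e_j(q)|}{2nZ}\le\frac1Z\Big\{\frac y{4k}+\frac1n\sum_j(f(x_j)-y)_+\Big\}.$$
Since $n\ge k$, the strong law shows that the right side tends almost surely to $\int(f-y)_+d\nu$, uniformly in $l$. It also gives $Q_{n,n}(A)\to F(A)$ almost surely. Letting $y\to\infty$ proves (a).

For (b), put
$$L(A)=\frac1n\sum_jf(x_j)\{1_A(x_j)-F(A)\},\qquad D(A)=\frac1n\sum_je_j(q)1_A(x_j).$$
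Then $|D(A)|\le R/(4k)$. We claim that
$$Q_{n,k}(A)-F(A)=L(A)-L(A)(Z-1)+D(A)+\delta(A),\qquad \{E\delta(A)^2\}^{1/2}\le\frac C{k\sqrt n}.\tag{A.1}$$
On $\{Z\ge1/2\}$ the left side equals $(L+D)/Z$, so $\delta=\{L(Z-1)^2-D(Z-1)\}/Z$. Both $L$ and $Z-1$ are means of bounded, centred, independent variables, so their $L^p$ norms are $O(n^{-1/2})$ for each finite $p$. On $\{Z<1/2\}$ the remainder is bounded, and this event has exponentially small probability by Hoeffding's inequality. As $k\le n$, (A.1) follows.

A direct calculation gives $-E\{L(A)(Z-1)\}=n^{-1}E\{1_A(x_1)\beta(U_1)\}$. Since $U_2,\dots,U_n$ are independent of $(x_1,U_1)$, we also have $ED(A)=E\{1_A(x_1)Tq(U_1)\}$. Hence, uniformly in $A$,
$$P(X\in A)-F(A)=E\Big[1_A(x_1)\Big\{\frac{\beta(U_1)}n+Tq(U_1)\Big\}\Big]+O\Big(\frac1{k\sqrt n}\Big).\tag{A.2}$$
Because $\int\beta=0$ and $|D(A)|\le R/(4k)$, this proves the bound on $\Delta_{n,k}$.

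For the variance, note that a contour contributes
$$-\frac1l\sum_{i<j}\{f(x_i)-f(x_j)\}\{1_A(x_i)-1_A(x_j)\}$$
to $nD(A)$, the sum running over its pairs. Replacing one pair $(x_j,\xi_j)$ exchanges at most one member of each contour. Each contribution therefore changes by at most the sum of the old and new ranges of $f$ on that contour. So $D(A)$ changes by at most $2R/n$, and the Efron–Stein inequality gives $\operatorname{Var}D(A)\le2R^2/n$. The other terms in (A.1) have second moments $O(1/n)$. ∎

## B Proof of Theorem 2 and Corollary 1

Write $\tau=n/k^2=l/k$ and $v(u)=u(1-u)/\tau$. Let $s$ be the sawtooth function of period one, with $s(0)=0$ and $s(x)=1/2-x$ on $(0,1)$. We first compute $g$ exactly.

**Lemma 2** *If $N$ is binomial with parameters $(n,u)$, then*
$$g(u)=\Big(1-\frac1l\Big)\Big\{E\,s(N/l)+\frac{(1-u)^n-u^n}2\Big\},\qquad |g(u)|\le\frac12.\tag{B.1}$$

*Proof.* Condition on $U_1=u$ and on the number $N'=i$ of other points below $u$. Let $a\in\{0,\dots,l-1\}$ be the residue of $i$ modulo $l$. The contour of $u$ contains the $a$ nearest points below it and the $l-1-a$ nearest points above it. By the means of uniform order statistics, the conditional mean of $2l\,e_1(\iota)$ is
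$$(l-a)(l-a-1)\frac{1-u}{n-i}-a(a+1)\frac u{i+1}.$$
Moreover,
$$P(N'=i)\frac{1-u}{n-i}=\frac{P(N=i)}n,\qquad P(N'=i)\frac u{i+1}=\frac{P(N=i+1)}n.$$
Let $r\in\{0,\dots,l-1\}$ and $r'\in\{1,\dots,l\}$ both be congruent to $N$ modulo $l$. Then
$$2l^2g(u)=E\{(l-r)(l-r-1)1_{N<n}-r'(r'-1)1_{N>0}\}.$$
The expression in braces equals $(l-1)(l-2r)$ if $r\ne0$, and $l(l-1)(1_{N=0}-1_{N=n})$ if $r=0$. Both claims follow. ∎

The finite Fourier expansion of the sawtooth is
$$s(N/l)=\frac1l\sum_{1\le p<l/2}\cot(\pi p/l)\sin(2\pi pN/l).\tag{B.2}$$
For $1\le p<l/2$ we have $0<l^{-1}\cot(\pi p/l)\le1/(\pi p)$. Since $\sin(\pi p/l)\ge2p/l$, we also have
$$|Ee^{2\pi ipN/l}|=\{1-4u(1-u)\sin^2(\pi p/l)\}^{n/2}\le e^{-8p^2v(u)}.\tag{B.3}$$

For a standard normal $G$ and $v>0$, put
$$H(x,v)=E\,s(x+\sqrt v\,G)=\sum_{p\ge1}\frac{e^{-2\pi^2p^2v}\sin(2\pi px)}{\pi p}.$$
If $\vartheta$ is the wrapped $N(0,v)$ density, then
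$$H(x,v)=\int_0^{1/2}s(y)\{\vartheta(x-y)-\vartheta(x+y)\}\,dy.$$
Since $\vartheta$ decreases with the distance to $\mathbb Z$, this is nonnegative for $0\le x\le1/2$. Also $H$ is odd in $x$. Integrating the series and using (3.1) and $|H|\le1/2$, we obtain
$$\int_0^1|H(x,v)|\,dx=2\Psi(v),\qquad |H(x,v)|\le C\Psi(v).\tag{B.4}$$

**Lemma 3** *Suppose that $l\to\infty$ and $k\epsilon\to\infty$, where $0<\epsilon<1/2$. Uniformly for $u\in[\epsilon,1-\epsilon]$ and $|t-u|\le1/k$,*
$$g(t)=H(kt,v(u))+o\{\Psi(v(u))+1/l\}.$$

*Proof.* Write $v=v(u)$, and let $N$ be binomial $(n,t)$. We have $|v(t)-v|\le1/l$, $v(t)/v\to1$ and $nt(1-t)\to\infty$. It suffices to treat sequences of pairs $(u,t)$ along which $v$ is bounded or tends to infinity.

Let $v$ be bounded. The variable $W=(N/l-kt)/\sqrt v$ is asymptotically standard normal, so its Kolmogorov distance $\eta$ from $G$ tends to zero. For fixed $M$, the function $w\mapsto s(kt+\sqrt v\,w)1_{|w|\le M}$ has variation at most $4M\sqrt v+3$. Hence
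$$|E\,s(N/l)-H(kt,v)|\le(4M\sqrt v+3)\eta+P(|W|>M)+P(|G|>M).$$
Taking the limit and then letting $M\to\infty$ shows that the left side tends to zero. The terms $t^n$ and $(1-t)^n$ in (B.1) also tend to zero, while $\Psi(v)$ is bounded below. This proves the claim in this case.

Let $v\to\infty$. Then $t^n$ and $(1-t)^n$ are at most $e^{-l^2v(t)}=o(\Psi(v))$. The terms with $p\ge2$ in the expectation of (B.2), and those in $H$, sum to $O(e^{-32v})$. This is $o(\Psi(v))$ because $32>2\pi^2$.

It remains to compare the terms with $p=1$. If $v>\log l$, both are $O(l^{-8})$. If $v\le\log l$, we use that the third derivative of $z\mapsto\log(1-t+te^{iz})$ is $O(t(1-t))$ for real $|z|\le1$. This gives
$$Ee^{2\pi iN/l}=\exp\{2\pi ikt-2\pi^2v+O(v/l)\}=e^{2\pi ikt-2\pi^2v}\{1+o(1)\}.$$
Since $(1-1/l)\,l^{-1}\cot(\pi/l)\to1/\pi$, the two terms differ by $o(\Psi(v))$. ∎

We now prove Theorem 2. Put
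$$I=\int_0^1\Psi(v(u))\lambda(u)\,du,\qquad\rho=I+1/l.$$
As $B>0$, it is enough to show that $k\Delta_{n,k}=B/l+I+o(\rho)$. By passing to subsequences, we may assume one of three cases:

- (I) $\tau$ is bounded away from zero, so that $l\to\infty$;
- (II) $\tau\to0$ and $l\to\infty$;
- (III) $l$ is constant, so that $\tau\to0$.

In (I) and (III), $\rho$ is bounded away from zero. In (II), Condition 2 holds by hypothesis, and $n^{-1/2}=\sqrt\tau/l$. Thus $n^{-1/2}=o(\rho)$ in every case.

*Step 1: Splitting $\lambda$.* We construct $\epsilon$ with $k\epsilon\to\infty$ and a decomposition $\lambda=\lambda_1+\lambda_2$, such that $\lambda_1\ge0$ vanishes outside $[\epsilon,1-\epsilon]$ and
$$\|\lambda_2\|_1+V(\lambda_1)/k=o(\rho).\tag{B.5}$$
In (I) and (III), take nonnegative step functions $\lambda_1$, compactly supported in $(0,1)$, that converge to $\lambda$ in $L^1$ sufficiently slowly.

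In (II), take $\epsilon=\sqrt l/k=\tau/\sqrt l$ and $\lambda_1=\lambda1_{[\epsilon,1-\epsilon]}$. Since $I\ge\Psi(1)\omega(\tau)$, Condition 2 gives
$$\|\lambda_2\|_1=\omega(\epsilon)\le Cl^{-a/2}I,\qquad \frac{V(\lambda_1)}k\le\frac{C\tau}l+\frac{C\omega(\epsilon)}{\sqrt l}.$$
This proves (B.5).

*Step 2: The leading term.* Write $q=q_1+q_2$ with $q_i'=-\lambda_i$. Apply Lemma 1(c) to $q_1$ and Lemma 1(a) to $q_2$. With $|g|\le1/2$, this yields
$$\|kTq+\lambda g\|_1\le2V(\lambda_1)/k+\|\lambda_2\|_1=o(\rho).$$
Put $b=\beta/l-\lambda g$. By (A.2), uniformly in $A$,
$$k\{P(X\in A)-F(A)\}=E\{1_A(x_1)b(U_1)\}+o(\rho).$$

The variable $b(U_1)$ is almost surely a function of $x_1$. This is clear for $\beta(U_1)$. If $f(x_1)$ is an atom of the law of $f$, then $U_1$ lies in an interval where $q$ is constant, so $\lambda(U_1)=0$ almost surely. Otherwise $U_1$ is itself determined by $x_1$. Taking total variation norms therefore gives
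$$2k\Delta_{n,k}=\|b\|_1+o(\rho).\tag{B.6}$$

*Step 3: The size of the sawtooth.* We show that
$$\|\lambda g\|_1=2I+o(\rho).\tag{B.7}$$
In (III), $v(u)\to\infty$ for each $u\in(0,1)$, and $g(u)\to0$ by (B.1)–(B.3). So $\|\lambda g\|_1$ and $I$ both tend to zero by dominated convergence.

In (I) and (II), let $m(u)$ be the mean of $|g|$ over the cell $[i/k,(i+1)/k)$ containing $u$. As $t$ runs over a cell, $kt$ runs over one period of $H$. By Lemma 3 and (B.4), uniformly on $[\epsilon,1-\epsilon]$,
$$m(u)=2\Psi(v(u))+o\{\Psi(v(u))+1/l\}.$$
Hence $\int\lambda_1m=2I+o(\rho)$ by (B.5). The function $|g|-m$ is bounded by $1/2$ and has integral zero on each cell, so
$$\Big|\int\lambda_1(|g|-m)\Big|\le V(\lambda_1)/k.$$
Using (B.5) once more gives (B.7).

*Step 4: The two errors add.* We have
$$0\le\frac{\|\beta\|_1}l+\|\lambda g\|_1-\|b\|_1\le2\int_0^1\min\{|\beta|/l,\ \lambda|g|\}\,du.\tag{B.8}$$
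The right side is $o(\rho)$ in (I) because $1/l\to0$, and in (III) because $\|\lambda g\|_1\to0$.

Consider (II). For almost every $u$ with $\lambda(u)>0$, there is $y<u(1-u)$ such that $\lambda$ has positive integral over $\{t:t(1-t)\le y\}$. Then $I$ is at least a positive constant times $e^{-2\pi^2y/\tau}$, so $\Psi(v(u))=o(I)$ by (3.1). Lemma 3 and (B.4) now give $g(u)=o(\rho)$. The integrand in (B.8), divided by $\rho$, thus tends to zero almost everywhere and is bounded by $|\beta|$. So the right side is again $o(\rho)$.

Combining (B.6)–(B.8) proves (3.2). If $k=o(\sqrt n)$, then $I\to R/8$ and $1/l\to0$, which gives the last assertion. ∎

For Corollary 1, let $\Omega(y)$ be the integral of $\lambda$ over $\{u:u(1-u)\le y\}$. Then $\Omega(y)\sim cy^\alpha$ as $y\to0$, and $\Omega(y)\le Cy^\alpha$ for all $y>0$. Integration by parts gives
$$I=\sum_{p\text{ odd}}\frac1{\pi^2p^2}\int_0^\infty e^{-z}\,\Omega\Big(\frac{\tau z}{2\pi^2p^2}\Big)dz.\tag{B.9}$$
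By dominated convergence, $I\sim c\gamma_\alpha\tau^\alpha$ as $\tau\to0$, which proves the displayed equivalence. Along any subsequence with $k=O(\sqrt n)$, Theorem 2 gives $n\Delta_{n,k}\to\infty$, while $k/k^*\to0$. The two threshold statements follow. ∎

## C Proof of Theorem 3

Subtract from (A.1) the same identity with $k=n$, for which $D=0$. This reduces (3.3) to showing that $kE|D(A)|\to0$.

Fix $\eta>0$. By absolute continuity, $q=q_1+q_2$, where $q_1$ is $K$-Lipschitz for some $K$ and $V(q_2)\le\eta$. By Lemma 1(a), $q_2$ contributes at most $\eta/(2k)$ to $|D(A)|$.

Let $h(u)=P(x_1\in A\mid U_1=u)$. Choose a Lipschitz function $h_1$, with constant $K'$, such that $K\|h-h_1\|_1\le\eta$. In $n^{-1}\sum_je_j(q_1)1_A(x_j)$, substitute
$$1_A(x_j)=\{1_A(x_j)-h(U_j)\}+(h-h_1)(U_j)+h_1(U_j).$$
We bound the expected absolute values of the three resulting sums by Lemma 1(b).

Given $U_1,\dots,U_n$, the terms in braces are independent, centred and bounded by one. So the first sum contributes at most $2K/(k\sqrt n)$. The second contributes at most $2K\|h-h_1\|_1/k\le2\eta/k$. Since the $e_j(q_1)$ sum to zero within contours, the third sum equals $-n^{-1}\sum_je_j(q_1)e_j(h_1)$, and contributes at most $4KK'/k^2$. Therefore $\limsup kE|D(A)|\le3\eta$, which proves (3.3).

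Under (i), (3.3) gives $\sqrt n\{Q_{n,k}(A)-Q_{n,n}(A)\}\to0$ in probability. On $\{Z>0\}$ we have $Q_{n,n}(A)-F(A)=L(A)/Z$, so the classical central limit theorem gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Along a subsequence $k=o(\sqrt n)$, and Theorem 2 gives $\sqrt n\,\Delta_{n,k}\to\infty$. Nikodym's boundedness theorem states that a family of finite signed measures that is bounded on each measurable set is uniformly bounded (Dunford and Schwartz 1958, IV.9.8). Hence there is a single Borel set $A$ for which $\sqrt n\{EQ_{n,k}(A)-F(A)\}$ is unbounded. Since $n\operatorname{Var}Q_{n,k}(A)\le C$ by Theorem 1(b), Chebyshev's inequality shows that (iii) fails for this set. ∎

## D Proof of Theorem 4

(a) We use the isoperimetric inequality of Lovász and Simonovits (1993) in the following form. If $\nu$ is uniform on a convex body $S$ and $A_1,A_2\subset S$ are measurable, then
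$$\nu(S\setminus(A_1\cup A_2))\ge\frac{\operatorname{dist}(A_1,A_2)}{\operatorname{diam}S}\min\{\nu(A_1),\nu(A_2)\}.$$
Let $f$ be $K$-Lipschitz, and let $0<u<t<1$ with $q(u)>q(t)$. The sets $A_1=\{f\ge q(u)\}$ and $A_2=\{f\le q(t)\}$ have measures at least $u$ and $1-t$, and their distance is at least $\{q(u)-q(t)\}/K$. Therefore
$$q(u)-q(t)\le\frac{K\operatorname{diam}S}{\min(u,1-t)}\,(t-u).$$
So $q$ is locally Lipschitz on $(0,1)$. Being bounded and monotone, it is absolutely continuous on $[0,1]$. It is nonconstant because $f$ is continuous and nonconstant.

The part of $S$ within a small distance $r$ of a maximizer or a minimizer of $f$ has measure at least a constant times $r^d$. This gives $\omega(t)\le Ct^{1/d}$.

(b) Comte, Lion and Rolin (2000) proved that the volumes of the fibres of a bounded globally subanalytic family are given by a polynomial in globally subanalytic functions of the parameter and their logarithms. Hence $y\mapsto\nu(f>y)$ is definable in the structure $\mathbb R_{\mathrm{an},\exp}$, and so are $q$, $\lambda$ and $\omega$. This structure is o-minimal (van den Dries and Miller 1994). Consequently, after removing finitely many points, a definable function of one variable is continuously differentiable and monotone on each remaining interval (van den Dries 1998).

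Thus $\lambda$ has finitely many monotone pieces, and it is locally bounded on $(0,1)$ by (a). Near zero, it is either nondecreasing and hence bounded, or nonincreasing, in which case $\lambda(\epsilon)\le\omega(\epsilon)/\epsilon$. The same argument applies near one. This proves the first inequality of Condition 2.

The level sets of a nonconstant analytic function are null, so $\omega(t)>0$ for $t>0$. The definable function $t\omega'(t)/\omega(t)$ has a limit in $[0,\infty]$ as $t\to0$. If this limit were zero, integration would bound $\omega(t)$ below by a positive multiple of $t^{1/(2d)}$ near zero, contradicting (a). So $t\omega'(t)/\omega(t)\ge a>0$ near zero, and integration gives the second inequality.

Finally, (a) and (B.9) give $I\le C\tau^{1/d}$. By Theorem 2,
$$\Delta_{n,k}=O\big(n^{-1}+n^{1/d}k^{-1-2/d}\big),$$
which is $O(1/n)$ when $k\ge n^{(d+1)/(d+2)}$. ∎
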